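\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\L}{\Lambda}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\bias}{\mathsf{b}}
\DeclareMathOperator{\sech}{sech}

\title[Multi-charge models at every temperature]{Smooth Pressure and Local Limit Theorems in Circular Multi-charge Models at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
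We consider a log-gas on the unit circle whose charges belong to a finite set of positive integers containing $1$. The total charge $N$ is fixed, and the fugacities are scaled so that every species has positive density. For the charges $1,2$ at inverse temperature $\beta=1$, sharp limit theorems for the numbers of particles were obtained in \cite{DHR17} from a product formula.

Here we treat every $\beta>0$ and every such set of charges. We prove that the pressure is a $C^\infty$ function of the log-fugacities with positive definite Hessian, so that there is no phase transition of finite order in the fugacities. Each joint cumulant of the numbers of particles is $N$ times a derivative of the pressure, up to $O(N^{-1+\eps})$. We deduce a local limit theorem and sharp asymptotics of the canonical partition function. For the two-charge model this gives a Berry--Esseen estimate and precise moderate deviations at every temperature.
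\end{abstract}

\maketitle

\section{Introduction}

\subsection{A general multi-charge ensemble}
Fix $\beta>0$ and a finite set $\mathcal C$ of positive integers, consisting of $1$ and $d\ge1$ further elements. For each $q\in\mathcal C$ we place $M_q$ particles of charge $q$ on the unit circle, with total charge $\sum_q qM_q=N$. The number $M_1$ is determined by the others, so we call $M=(M_q)_{q\ne1}\in\Z^d$ the population vector. If $q_1,\dots,q_K$ lists the charges of all particles, the canonical partition function is
\[
Z_{N,M}=\frac1{\prod_{q\in\mathcal C}M_q!}\int_{[0,2\pi)^K}\prod_{i<j}\big|e^{\mathrm i\vartheta_i}-e^{\mathrm i\vartheta_j}\big|^{\beta q_iq_j}\,d\vartheta .
\]
We normalize it by Dyson's one-component integral $Z_{N,0}$, which is explicit \cite{F10}:
\[
W_N(M)=\frac{Z_{N,M}}{Z_{N,0}}\Big(\frac{2\pi}N\Big)^{\gamma\cdot M},\qquad \gamma_q=(q-1)\Big(1+\frac{\beta q}2\Big).
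\]
Given log-fugacities $z\in\R^d$, the population vector is random with law
\[
\mu_N(M)=\frac{e^{z\cdot M}W_N(M)}{\Xi_N(z)},\qquad \Xi_N(z)=\sum_Me^{z\cdot M}W_N(M).
\]
We study $\mu_N$ as $N\to\infty$. The vector $M/N$ lies in the closure of the simplex
\[
\Sigma=\Big\{m\in(0,\infty)^d:\ \sum_{q\neq1}qm_q<1\Big\}.
\]

The rest of this section describes earlier work, the results and the conventions. In Section \ref{sec:fixed} we integrate out the positions for a prescribed order of the charges. Section \ref{sec:random} deals with the random order. The limit theorems are stated and proved in Section \ref{sec:limit}.

\subsubsection{The solvable ensemble}
The case $\mathcal C=\{1,2\}$, $\beta=1$ is a Pfaffian model due to Forrester \cite{F84,F10}; see also \cite{SS14}, and \cite{RSX13} for its counterpart on the line. For even $N$,
\begin{equation}\label{solvable}
\Xi_N(z)=\prod_{j=1}^{N/2}\Big(1+\pi^2e^z\frac{(2j-1)^2}{N^2}\Big).
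\end{equation}
Thus $M_2$ is a sum of independent Bernoulli variables. This is the source of the local and central limit theorems in \cite{F10,SS14}. Dal Borgo, Hovhannisyan and Rouault \cite{DHR17} used it to obtain a large deviation principle (LDP), the limiting cumulants, mod-Gaussian convergence, Berry--Esseen estimates and precise moderate deviations.

For other charges and special values of $\beta$, algebraic expressions for the partition function are given in \cite{JJK08,S12,WW21}. The thermodynamic limit and the possibility of phase transitions are raised as questions in \cite{JJK08}. For a single species and arbitrary $\beta$, the free energy has a variational description \cite{LS17}, with a unique minimizer by a convexity argument \cite{EHL21}. With several species the order of the charges is an additional discrete variable, to which that convexity does not apply.

\subsubsection{The ensemble at an arbitrary temperature}
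For all $\beta$ and $\mathcal C$ as above, we show that the pressure $\L=\lim N^{-1}\log\Xi_N$ is of class $C^\infty$ on $\R^d$, that its Hessian is positive definite, and that
\[
\partial^\alpha\log\Xi_N(z)=N\partial^\alpha\L(z)+O(N^{-1+\eps})
\]
for every multi-index $\alpha$ and every $\eps>0$, locally uniformly in $z$ (Theorem \ref{smooth}). The exponent $-1$ is optimal, as \eqref{solvable} and the midpoint rule show. Theorem \ref{llt} is a local limit theorem. It also gives $W_N(M)$ with relative error $O(N^{-1+\eps})$ when $M/N$ stays in a compact subset of $\Sigma$. Corollary \ref{two} lists the consequences for the two-charge model. We do not prove that $\L$ is analytic, we obtain the mod-Gaussian limit only for real arguments, and we do not treat the line.

The proof has three steps. First, we screen the interaction at a length $\ell$ and differentiate in $\ell$. This shows that the ordered charges form an antiferromagnetic chain with inverse-square interaction, up to an almost additive term. Second, we prove concentration and mixing for this chain by switching between two copies of it. The sign of the interaction matters here, since the inverse-square ferromagnet has a phase transition \cite{FS82}. Third, we combine the derivative in $\ell$ with the loop equation to bound the cumulants of all orders.

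Several ideas are borrowed. Loop equations are used as in \cite{J98}, and in \cite{BGK15,BGK16} for deformed and hyperbolic interactions. The harmonic pinning in the screened gas is that of the one-dimensional jellium \cite{K74}. Lemma \ref{variance} is close in spirit to the argument against phase coexistence in \cite{SK04}; see \cite{K93} for long-range antiferromagnetic chains. The switches are relatives of cluster swapping \cite{S05}, and the induction in Proposition \ref{cumulants} is modelled on flow equations \cite{P84}.

\subsection{Conventions and auxiliary results}
Constants $c,C>0$ may depend on $\beta$, $\mathcal C$, on exponents such as $\eps$ and $p$, and on a compact set containing $z$. Estimates are uniform in all other parameters. We put $\bar q=\max\mathcal C$. For $X$ random or deterministic, $X\prec A$ and $X=O_\prec(A)$ mean that
\[
(\E|X|^p)^{1/p}\le C_{p,\eps}N^\eps A\qquad\text{for all }p\geq1,\ \eps>0 .
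\]
A quantity is \emph{negligible} if it is $O(N^{-a})$ for every $a$. Joint cumulants are denoted by $\kappa$.

We use the following comparison theorem \cite{P74}, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

\begin{theorem}[Holley--Preston]\label{holley}
Let $\rho_1,\rho_2$ be probability densities on $\R^n$ with $\rho_1(x\wedge y)\rho_2(x\vee y)\ge\rho_1(x)\rho_2(y)$ for all $x,y$. Then they have a coupling $(X,Y)$ with $X\le Y$ coordinatewise.
\end{theorem}

We also use the interpolation inequality on a ball of $\R^d$,
\begin{equation}\label{interp}
\|f\|_{C^j}\le C\|f\|_\infty^{1-j/n}\|f\|_{C^n}^{j/n},\qquad 0\le j\le n .
\end{equation}

\section{The ensemble with a prescribed order of the charges}\label{sec:fixed}

\subsection{Tilings and screening}
A \emph{tiling} $\sigma$ of period $N$ is an $N$-periodic partition of $\R$ into consecutive intervals $T_i$, $i\in\Z$, with integer endpoints and lengths $q_i\in\mathcal C$. Let $c_i$ be the midpoint of $T_i$. Let $K$ be the number of tiles and $M(\sigma)$ the population vector of one period. A configuration is an increasing sequence $(x_i)_{i\in\Z}$ with $x_{i+K}=x_i+N$. Put $u_i=x_i-c_i$, put $x(t)=x_i$ for $t\in T_i$, and define the periodic function
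\begin{equation}\label{height}
h(y)=\int_\R\big(\mathbf 1_{x(t)\le y}-\mathbf 1_{t\le y}\big)\,dt .
\end{equation}
Then $h'=\sum_iq_i\delta_{x_i}-1$ and $h(x_i\pm)=-u_i\pm q_i/2$. Integrating between consecutive particles gives, for continuous $\phi$,
\begin{equation}\label{equi}
\int_0^N\phi(h)=\int_0^N\phi\big(t-x(t)\big)\,dt,\qquad\text{so}\qquad\int_0^Nh^2=\sum_{i=1}^K\Big(q_iu_i^2+\frac{q_i^3}{12}\Big).
\end{equation}

For $0<\ell<\infty$ let $g_\ell(x)=-\log(1-e^{-|x|/\ell})$, and set
\begin{align*}
H_\ell&=\sum_{i=1}^K\sum_{j>i}q_iq_j\,g_\ell(x_j-x_i)+\frac1{2\ell}\int_0^Nh^2+\frac{\log\ell}2\sum_{i=1}^Kq_i^2-\frac{\pi^2}6N\ell,\\
H_\infty&=-\sum_{1\le i<j\le K}q_iq_j\log\Big|2\sin\frac{\pi(x_j-x_i)}N\Big|+\frac12\log\frac N{2\pi}\sum_{i=1}^Kq_i^2 .
\end{align*}
Let $\Omega_\ell$ be the Fourier multiplier $\Omega_\ell(k)=\pi k\coth(\pi k\ell)$, with $\Omega_\infty(k)=\pi|k|$. Expanding the logarithm gives $\hat g_\ell(k)=(\Omega_\ell(k)-1/\ell)/k^2$ and $\hat g_\ell(0)=\pi^2\ell/3$. The difference of two of the pair potentials is continuous, and the terms in $\sum q_i^2$ supply its diagonal values. Hence, by Fourier series, for $\ell,\ell'\in(0,\infty]$,
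\begin{equation}\label{fourier}
H_\ell-H_{\ell'}=\frac1{2N}\sum_{k\in\frac{2\pi}N\Z}\big(\Omega_\ell(k)-\Omega_{\ell'}(k)\big)|\hat h(k)|^2,\qquad\hat h(k)=\int_0^Nh(x)e^{-\mathrm ikx}dx .
\end{equation}
The density $\theta_\ell(x)=\frac1{4\ell}\sech^2\frac x{2\ell}$ has Fourier transform $\pi k\ell/\sinh(\pi k\ell)$. Therefore
\begin{equation}\label{flow}
\ell\,\partial_\ell H_\ell=-\frac1{2\ell}\int_0^NY_y^2\,dy,\qquad Y_y=(\theta_\ell*h)(y).
\end{equation}

Let $\mathcal Z_\ell(\sigma)=\int e^{-\beta H_\ell}dx_1\cdots dx_K$, where for $\ell=\infty$ we fix $x_1=0$. Let $\E_\sigma$ be the corresponding expectation. With $\mathbf 1$ the tiling by unit intervals, taken with the same period, define
\[
F_\ell(\sigma)=\log\mathcal Z_\ell(\sigma)-\log\mathcal Z_\ell(\mathbf 1).
\]
A tiling with a marked tile is given by the list of the charges and one of $N$ positions. A configuration on $\R/N\Z$ with a marked particle is given by such a list, the gaps and a point of $[0,N)$. Rescaling the circle, and using $\sum_{i=1}^K(1-\beta q_i^2/2)=N(1-\beta/2)-\gamma\cdot M$, we get
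\begin{equation}\label{sumtilings}
W_N(M)=\sum_{\sigma:\,M(\sigma)=M}e^{F_\infty(\sigma)} .
\end{equation}

Take $\ell'=\infty$ in \eqref{fourier}. Only the term $k=0$ changes under a translation of all particles, and it integrates to a factor independent of $\sigma$. For the other terms, $|\hat h(k)|\le N/|k|$. It follows that $F_\ell(\sigma)$ is continuous in $\ell\in(0,\infty]$ and that
\begin{equation}\label{top}
F_\ell-F_\infty\ \text{ is negligible for }\ \ell\ge\ell_N:=N\log^2N .
\end{equation}

\subsection{The loop equation and rigidity}
Let $\ell<\infty$, $g=g_\ell$, $\chi(t)=\frac1{2\ell}\coth\frac t{2\ell}$ and $a_i=1-\beta q_i^2/2$. For a Schwartz function $v$ with $N$-periodization $\tilde v$, put $D_v=\sum_{i=1}^K\tilde v(x_i)\partial_{x_i}$ and
\begin{align*}
B_v(x,y)&=-\partial_x\partial_y\big[\chi(x-y)(v(x)-v(y))\big]\\
&=\chi''(x-y)\big(v(x)-v(y)\big)+\chi'(x-y)\big(v'(x)+v'(y)\big).
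\end{align*}
This is a Schwartz function on $\R^2$.

\begin{lemma}[Loop equation]\label{loop}
For smooth $G$ that grows at most polynomially together with its gradient, $\E_\sigma[\mathcal A_vG]=-\E_\sigma[D_vG]$, where
\begin{equation}\label{loopeq}
\mathcal A_v=\beta\int_\R h\,\Omega_\ell v+\sum_{i\in\Z}a_iv'(x_i)-\frac\beta2\iint_{\R^2}B_v(x,y)h(x)h(y)\,dx\,dy .
\end{equation}
\end{lemma}

\begin{proof}
The density vanishes at collisions. Integration by parts therefore gives the identity with $\mathcal A_v=\sum_{i\in\Z}v'(x_i)-\beta D_vH_\ell$. Let $\Psi(x,y)=g'(x-y)(v(x)-v(y))$, so that $\Psi(x,x)=-v'(x)$. The pair interaction contributes to $D_vH_\ell$ the quantity
\[
\frac12\iint\Psi(x,y)\,(1+h')(dx)\,(1+h')(dy)+\frac12\sum_{i\in\Z}q_i^2v'(x_i).
\]
The part of the integral without $h$ vanishes. The linear part is $\int h\,(g*v)''=-\int h\,(\Omega_\ell-1/\ell)v$. Since $g'=-\chi+\mathrm{sgn}/2\ell$, the quadratic part is $\frac12\iint B_vhh-\frac1{2\ell}\int v'h^2$.

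Finally, $(h^2/2)'=-h-\sum_iq_iu_i\delta_{x_i}$. So the term $\frac1{2\ell}\int_0^N h^2$ contributes
\[
\frac1\ell\sum_{i\in\Z}q_iu_iv(x_i)=-\frac1\ell\int hv+\frac1{2\ell}\int v'h^2 .
\]
Adding these contributions gives \eqref{loopeq}.
\end{proof}

The inverse of $\Omega_\ell$ is the convolution with $\Gamma_\ell(x)=\pi^{-2}\log\coth(|x|/4\ell)$. For $j\ge1$ we have $|\Gamma_\ell^{(j)}(x)|\le C_j|x|^{-j}e^{-|x|/3\ell}$.

\begin{proposition}[Rigidity]\label{rigid}
Uniformly in $\sigma$ and $0<\ell\le\ell_N$, we have $\max_i|u_i|\prec1$ and $\sup|h|\prec1$ under $\E_\sigma$.
\end{proposition}

\begin{proof}
For a periodic random function $X$ write $\|X\|_p^p=N^{-1}\int_0^N\E_\sigma|X|^p$. Let $u(t)=u_i$ on $T_i$ and $A_p=1+\|u\|_p$, where $p$ is even. By \eqref{equi}, $\|h\|_p\le CA_p$. Since $\E_\sigma\max|u_i|^p\le NA_p^p$, it suffices to prove $A_p\prec1$ for every $p$.

\emph{Step 1: an energy inequality.} For $i\ne j$ let $\bar g_{ij}$ be the mean of $g'(y-x)$ over $T_i\times T_j$. Reflection about $c_i$ shows that $\sum_{j\ne i}q_j\bar g_{ij}=0$. Integration by parts along the vector field $(u_i^{p-1})$ thus gives
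\begin{multline}\label{ibp}
\frac{p-1}\beta\,\E_\sigma\sum_{i=1}^Ku_i^{p-2}=\frac1\ell\,\E_\sigma\sum_{i=1}^Kq_iu_i^p\\
+\E_\sigma\sum_{i=1}^K\sum_{j>i}q_iq_j\big(g'(x_j-x_i)-\bar g_{ij}\big)\big(u_j^{p-1}-u_i^{p-1}\big).
\end{multline}
For $t>0$ we have $|g'(t)|\le1/t$ and $0<g''(t)\le1/t^2$. Hence, for $j>i$, $\bar g_{ij}=g'(d_{ij})$ with $d_{ij}>0$ and $|d_{ij}-(c_j-c_i)|\le\bar q$. Moreover $|g'(c_j-c_i)-\bar g_{ij}|\le C(j-i)^{-2}$.

A term of the double sum can be negative only if $x_j-x_i$ lies between $c_j-c_i$ and $d_{ij}$. It is then at least $-C(j-i)^{-2}(1+|u_i|)^{p-2}$. So \eqref{ibp} implies
\begin{equation}\label{crude}
A_p^2\le C(1+\ell),
\end{equation}
and the positive terms of the double sum have total expectation at most $CNA_p^{p-2}$.

Let $1\le r\le\ell$. If $c_j-c_i\le r+\bar q$ and $|u_j-u_i|\ge2\bar q$, the term $(i,j)$ is at least
\[
cr^{-2}\min(|u_j-u_i|,r)\,|u_j^{p-1}-u_i^{p-1}|,
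\]
because $g''\ge cr^{-2}$ on $(0,Cr]$. Let $f=r^{-1}f_0(\cdot/r)$, where $f_0$ is a smooth even probability density on $[-1,1]$. Symmetrize $\int_0^Nu^{p-1}(u-f*u)$, and use $|t|\le\min(|t|,r)+t^2/r$ and H\"older's inequality. This yields
\begin{equation}\label{cacc}
\|u\|_p^p\le A_p^{p-1}\|f*u\|_p+CrA_p^{p-2}+CA_p^{p-1}A_{2p}^2/r .
\end{equation}

\emph{Step 2: smooth averages.} By \eqref{height}, $(f*h)(y)=-\int dt\int_t^{x(t)}f(y-w)\,dw$. Replace $f(y-w)$ by $f(y-t)$, and bound the error by the inequalities of Minkowski and Markov:
\begin{equation}\label{euler}
\|f*u+f*h\|_p\le C+\frac Cr\int_0^\infty w\min\Big(1,\frac{A_{4p}^4}{w^4}\Big)dw\le C+\frac{CA_{4p}^2}r .
\end{equation}

Let $v=\Gamma_\ell*f$. Then $\sup|\tilde v|\prec1$, and $|v^{(j)}(x)|\le C(r+|x|)^{-j}e^{-|x|/3\ell}$ for $j=1,2,3$. For $|x-y|\ge r$ we bound $B_v$ by means of $|\chi'(t)|+|t\chi''(t)|\le Ct^{-2}$. For $|x-y|\le r$, the part $1/t$ of $\chi$ produces the error of the trapezoidal rule for $v'$. The remaining part $\chi_0$ satisfies $|\chi_0'(t)|+|t\chi_0''(t)|\le C\ell^{-2}$. Therefore
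\[
\iint|B_v|\le Cr\int|v'''|+\frac Cr\int|v'|\prec\frac1r .
\]

For $\phi=f$, and for the above majorant $\phi$ of $|v'|$, the function
\[
y\mapsto\sum_{i\in\Z}q_i\phi(x_i-y)=\int\phi-\int\phi'(x-y)h(x)\,dx
\]
has norm $\|\cdot\|_p\prec1+A_p/r$. Apply Lemma \ref{loop} to $v(\cdot-y)$ and $G=(f*h)(y)^{p-1}$, and average over $y$. We obtain
\[
\|f*h\|_p^p\prec\big(1+A_{2p}^2/r\big)\big(\|f*h\|_p^{p-1}+\|f*h\|_p^{p-2}\big),
\]
so $\|f*h\|_p\prec1+A_{2p}^2/r$.

\emph{Step 3: iteration.} Suppose that $A_p$ exceeds a large constant. By \eqref{crude} we may take $r=cA_p^2$, with $c$ so small that the second term on the right of \eqref{cacc} is absorbed. Step 2 then gives $A_p\prec A_{4p}^2/A_p^2$. Hence $A_p\prec A_{4p}^{2/3}$ in all cases. Iterating $n$ times and using \eqref{crude}, we get $A_p\prec N^{(2/3)^n}$ for every $n$.
\end{proof}

\subsection{Locality}

\begin{lemma}\label{local}
Fix $\eps>0$. Let $\ell\ge1/N$, $\max(1,\ell)N^\eps\le b\le N/200$ and $m=N^{\eps/4}$. Let $\sigma,\sigma'$ be tilings with periods in $[N/20,3N]$, having the same tiles meeting $[-4b,4b]$. In each system, condition on $\max|u_i|\le m$ and on any admissible positions of the particles outside $\mathcal W=\{i:|c_i|\le2b\}$ and its periodic images. Then the two conditional laws have a coupling for which $\E\sum_{|c_i|\le b}|x_i-x_i'|$ is negligible.
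\end{lemma}

\begin{proof}
Put $\lambda=bN^{-\eps/2}$ and
\[
w(x)=e^{-3b/2\lambda}\cosh\frac x\lambda,\qquad v=\frac{3mw}{1+w},\qquad\Phi(x)=x+v(x).
\]
Then $|v'|\le v/\lambda=o(1)$, $|v''|\le Cv/\lambda^2$ and $v\ge e^{-2b/\lambda}$. Moreover, $v\ge2m$ for $|x|\ge2b-m$, and $\eta=\sup_{|x|\le b+m}v(x)$ is negligible.

Let $\rho,\rho'$ be the conditional densities on $\R^{\mathcal W}$, and let $\rho_1(x)=\rho'(\Phi(x))\prod_i\Phi'(x_i)$. We check that $\rho_1$ and $\rho_2=\rho$ satisfy the hypothesis of Theorem \ref{holley}. Each is positive on a convex set, defined by the ordering and by upper and lower bounds on the coordinates. The bounds for $\rho_1$ are at most those for $\rho$. Indeed, $v\ge0$, and the frozen particles with $2b<|c_j|\le4b$ satisfy $x_j'\le x_j+2m\le\Phi(x_j)$. We may therefore integrate along the parallel segments from $x\wedge y$ to $x$ and from $y$ to $x\vee y$. It remains to show that
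\[
\partial_i\log\rho_1(x)\le\partial_i\log\rho(y)\qquad\text{if }x\le y,\ x_i=y_i,\ \rho_1(x)\rho(y)>0 .
\]

Extend $y$ by the frozen particles of the first system. Since $g'$ increases on each half-line, the difference of the two sides, divided by $\beta q_i$, is at least
\begin{multline*}
\frac{\Phi'v-m|v'|}\ell(y_i)-C|v''(y_i)|-Ce^{-b/\ell}\\
-\sum_{j\ne i,\ |c_j|\le4b}q_j\big|\Phi'(y_i)g'(\Phi(y_i)-\Phi(y_j))-g'(y_i-y_j)\big| .
\end{multline*}
The term $Ce^{-b/\ell}$ accounts for all particles with $|c_j|>4b$.

Write $g'(t)=-\psi(|t|/\ell)/t$ with $\psi(a)=a/(e^a-1)$. For $t=y_i-y_j$ and $\varrho=(\Phi(y_i)-\Phi(y_j))/t$, we have $\varrho=1+o(1)$ and
\[
|\varrho-1|\le\frac{v(y_i)}\lambda e^{|t|/\lambda},\qquad|\varrho-\Phi'(y_i)|\le C|t|\frac{v(y_i)}{\lambda^2}e^{|t|/\lambda}.
\]
So the $j$th summand is at most $Cv(y_i)(\lambda\ell)^{-1}e^{-|t|/2\ell}$. The sum is then at most $Cv(y_i)(\ell+m)/(\lambda\ell)$. Consequently the whole expression is at least $(1-o(1))v(y_i)/\ell$, which is positive.

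We obtain a coupling with $x_i'\le x_i+\eta$ for $|c_i|\le b$. Exchanging the systems gives $\E x_i\le\E x_i'+\eta$. Hence $\E|x_i-x_i'|\le3\eta$ in this coupling.
\end{proof}

\subsection{The effective energy of a tiling}
Let $s(t)=a_i/q_i$ for $t\in T_i$, and let $s_n$ be its value on $(n-1,n)$. For $1\le\ell\le\infty$ define
\begin{equation}\label{defQ}
Q_\ell(\sigma)=\frac1{2\beta N}\sum_{k\ne0}k^2\Big(\frac1{\Omega_\ell(k)}-\frac1{\Omega_1(k)}\Big)|\hat s(k)|^2=\sum_{n=1}^N\sum_{r\ge1}J_\ell(r)(s_{n+r}-s_n)^2 .
\end{equation}
Here $J_\ell(r)=\frac1{2\beta}\int_{-1}^1(1-|t|)(\Gamma_\ell-\Gamma_1)''(r+t)\,dt$, and $J_\infty$ is its limit. If $J_\ell''$ denotes the centred second difference, then
\begin{equation}\label{J}
|J_\ell(r)|+r^2|J_\ell''(r+1)|\le\frac{Ce^{-r/3\ell}}{r^2},\qquad J_\infty(r)=\frac1{2\pi^2\beta r^2}+O(r^{-4}).
\end{equation}

A \emph{word} is a finite nonempty sequence $P$ of charges, and $|P|$ is their sum. We identify it with the tiling of period $|P|$ obtained by repeating it. A function of tilings has \emph{range} $b$ if, up to a negligible error, it is a sum over the integers $n$ in one period of a function of the tiles meeting $[n-b,n+b]$, seen from $n$. The summand must be the same for all periods in $[N/20,3N]$.

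\begin{proposition}\label{effective}
For $1\le\ell\le\infty$, the function $R_\ell=F_\ell-Q_\ell$ has the following properties.
\begin{enumerate}
\item $R_\ell-R_\infty\prec N/\min(\ell,N)^2$ on tilings of period $N$.
\item If $b=\ell N^\eps\le N/200$, then $F_\ell$ and $R_\ell$ have range $4b$.
\item $|R_\ell(PS)-R_\ell(P)-R_\ell(S)|\le C$ for all words $P,S$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\ell\le\ell_N$ and $v(x)=\frac1{2\pi}\sech\frac{x-y}{2\ell}$, so that $\Omega_\ell v=\theta_\ell(\cdot-y)$. By Proposition \ref{rigid},
\[
\beta Y_y=\mathcal A_v-\int sv'+O_\prec(1/\ell),\qquad D_vY_y=-\int\tilde v\,\theta_\ell(\cdot-y)+O_\prec(1/\ell).
\]
Lemma \ref{loop}, with $G=1$ and $G=Y_y$, gives
\[
\beta\,\E_\sigma Y_y^2=\int\tilde v\,\theta_\ell(\cdot-y)+\frac1\beta\Big(\int sv'\Big)^2+O_\prec(1/\ell).
\]
The first term does not depend on $\sigma$, and the second vanishes for $\sigma=\mathbf 1$. Since $|\hat v(k)|=\ell\sech(\pi k\ell)$, formula \eqref{flow} yields $\ell\partial_\ell F_\ell=\ell\partial_\ell Q_\ell+O_\prec(N/\ell^2)$. Integrate up to $\ell_N$, and use \eqref{top}, which also holds for $Q_\ell$.

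(2) At screening length $1/N$, the weight is a product of one-particle Gaussian weights and a factor in $[0,1]$. That factor differs negligibly from $1$ when all $|u_i|\le1/4$. So $F_{1/N}$ is a sum over tiles, up to a negligible error. For screening lengths in $[1/N,\ell]$, Proposition \ref{rigid} and Lemma \ref{local} show that $\E_\sigma Y_y^2$, for $|y|\le1$, is determined up to a negligible error by the tiles meeting $[-4b,4b]$. Integrating \eqref{flow} proves the claim for $F_\ell$. For $Q_\ell$ it follows from \eqref{J}.

(3) Put $\Delta(P,S)=R_\ell(PS)-R_\ell(P)-R_\ell(S)$, which is symmetric, and $N=|PS|$. Suppose first that $P$ and $S$ share a prefix or a suffix of length at least $N/12$. Then each pattern of length $o(N)$ occurs in a period of $PS$ as often as in a period of $P$ and a period of $S$ together. Parts (1) and (2), with screening length $\min(\ell,N^{9/10})$, give $|\Delta(P,S)|\le CN^{-1/2}$.

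In general, let $|P|\ge|S|$ and let $N$ be large. Form $P'$ by concatenating the shortest prefix and the shortest suffix of $P$ of length at least $|P|/4$. Then
\[
\Delta(P,S)-\Delta(P',S)=\Delta(P,SP')-\Delta(PS,P'),
\]
and the first case applies to both terms on the right. As $|P'S|\le4N/5$, repeating this step produces summable errors. It ends at words of bounded length, for which $\Delta$ is bounded by continuity in $\ell$.
\end{proof}

\section{The random order of the charges}\label{sec:random}

For $1\le\ell\le\infty$, let $\P_\ell$ be the law on tilings of period $N$ proportional to $e^{F_\ell+z\cdot M}$. It is invariant under integer translations. By \eqref{sumtilings}, the law of $M$ under $\P_\infty$ is $\mu_N$. For an interval $I$ with integer endpoints, $M(I)$ counts the tiles contained in $I$, and
\begin{equation}\label{sM}
\int_Is=(1-\beta/2)|I|-\gamma\cdot M(I)+O(1).
\end{equation}
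By Proposition \ref{effective}(3) and \eqref{J}, splitting one tile per period into unit tiles changes the weight by a bounded factor. We call this the \emph{finite energy} property.

\subsection{The pressure and a variance bound}

\begin{lemma}\label{pressure}
There is a convex function $\L$ with $\log\Xi_N=N\L+O(\log N)$. The difference $\L(z)-\sup_{m\in\Sigma}z\cdot m$ is bounded on $\R^d$. For $|\lambda|\le1$ and $|I|\le\min(\ell,N)$,
\begin{equation}\label{mgf}
\E_\ell\,e^{\lambda\cdot M(I)}\le N^Ce^{|I|(\L(z+\lambda)-\L(z))}.
\end{equation}
\end{lemma}

\begin{proof}
Proposition \ref{effective} and \eqref{J} give $|F_\ell(P)|\le C|P|$ and
\[
F_\ell(PS)=F_\ell(P)+F_\ell(S)+O(\log|PS|).
\]
By finite energy, requiring tile endpoints at two given integers changes a partition function by a bounded factor. So $\log\Xi_N$ is additive in $N$ up to $O(\log N)$, which proves the first assertion. The second follows from $|F_\infty|\le CN$, since there are at most $2^N$ tilings.

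For \eqref{mgf}, cut both the numerator and the denominator at the ends of $I$. The partition functions of the complementary arc cancel. On $I$ we may replace $F_\ell$ by $F_\infty$, because Proposition \ref{effective}(1) and \eqref{defQ} give $|F_\ell(P)-F_\infty(P)|\le C$ for $|P|\le\ell$.
\end{proof}

The next lemma is the only place where the sign of $J_\infty$ is used.

\begin{lemma}\label{variance}
Let $\nu$ be a translation invariant law on tilings of period $N$, with relative entropy $\mathcal H(\nu|\P_\infty)$. For every integer $1\le t\le N/2$,
\begin{equation}\label{V}
\sum_{n\le t}n^{-3}\,\Var_\nu(s_1+\dots+s_n)\le C+C\frac tN\,\mathcal H(\nu|\P_\infty).
\end{equation}
Moreover, $\L$ has a two-sided derivative $\partial_\gamma\L$ in the direction $\gamma$ at every point.
\end{lemma}

\begin{proof}
Call the left side $V$, and put $\mathsf c(r)=\Cov_\nu(s_0,s_r)$. Since $\sum_{r<n\le t}(n-r)n^{-3}=\frac1{2r}+O(r^{-2}+t^{-1})$, we have $V=\sum_{1\le r<t}\mathsf c(r)/r+O(1)$.

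Divide $\R/N\Z$ into $k=\lfloor N/t\rfloor$ arcs with integer endpoints and lengths at least $t$. Take $k$ independent samples from $\nu$. From the $j$th sample keep the tiles contained in the $j$th arc, and fill the rest of that arc with unit tiles. Let $\nu'$ be the law of the resulting tiling.

By subadditivity, the entropy of $\nu'$ is at least that of $\nu$ minus $Ck$. The expectations of $M$ and of $R_\infty$ change by $O(k)$, the latter by Proposition \ref{effective}(3). In $Q_\infty$, the filling and the pairs at distance at least $t$ contribute $O(k)$. For $r<t$, there are $kr$ pairs at distance $r$ that are separated by a cut, and these lose their covariance. By \eqref{J},
\[
\E_{\nu'}Q_\infty-\E_\nu Q_\infty=2k\sum_{r<t}rJ_\infty(r)\mathsf c(r)+O(k)=\frac{kV}{\pi^2\beta}+O(k).
\]
Hence $0\le\mathcal H(\nu'|\P_\infty)\le\mathcal H(\nu|\P_\infty)-kV/(\pi^2\beta)+Ck$, which is \eqref{V}.

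Now suppose that the one-sided derivatives along $\gamma$ at $z$ differ by $2\eta>0$. Let $\nu$ be the equal mixture of the laws $\P_\infty$ with parameters $z\pm\gamma/t$. Its relative entropy is at most $CN/t$. For fixed $t$ and large $N$, convexity and \eqref{sM} show that the means of $s_0$ in the two components differ by at least $\eta$. So \eqref{V} gives $\eta^2\log t\le C$ for all $t$, which is absurd.
\end{proof}

\subsection{Switching}
Let $N'\in\{N,N+1\}$. Let $\mathcal S_+$ be the set of pairs of tilings of periods $N$ and $N'$, and $\mathcal S_-$ the set of tilings of period $N+N'$. On their disjoint union put the weight $w=e^{F_\ell+z\cdot M}$, where $F_\ell$ and $M$ are summed over the two members of a pair. Write $\mathbf P$ and $\mathbf E$ for the normalized measure and its expectation.

Code each unit cell by the length of its tile and its rank in that tile. An element $\omega$ of either set is then a sign together with two strings $\omega^1,\omega^2$ of lengths $N,N'$. In $\mathcal S_+$ each string closes on itself, while in $\mathcal S_-$ each is followed by the other. A site $0<n<N$ is \emph{open} if a tile ends at $n$ in both strings. The \emph{switch} at an open site $n$ exchanges the first $n$ letters of the two strings and changes the sign. It joins two circles into one, or cuts one circle into two. Switches are commuting involutions, and they preserve $M$ and the set of open sites.

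Fix $k$ sites at mutual distances at least $r>\bar q$ in $\R/N\Z$. If the $j$th site is open, let $\mathsf T_j$ be its switch, and put $\delta_j=\log w(\mathsf T_j\omega)-\log w(\omega)$. The \emph{bias} of the orbit of $\omega$ is
\[
\bias(\omega)=\Big|\sum_A(-1)^{|A|}w(\mathsf T_A\omega)\Big|\Big/\sum_Aw(\mathsf T_A\omega),\qquad\mathsf T_A=\prod_{j\in A}\mathsf T_j ,
\]
where $A$ runs over the subsets of the open sites among the chosen ones. If $G$ changes sign under each of these switches, then $|\mathbf EG|\le\mathbf E[\bias\,|G|]$.

For a bounded constant $\bar s$, put $\xi(I)=\int_I(s-\bar s)$. Let $D$ be the maximum of $|\xi(I)|$ over the subintervals of the two strings.

\begin{lemma}\label{switch}
\begin{enumerate}
\item Under $\mathbf P$, the number of open sites among the $k$ chosen ones dominates a binomial variable with parameters $k$ and $c$.
\item If the $j$th site is open, then
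\[
|\delta_j|\le C+C\sum_{n\le\min(\ell,N)}n^{-3}\sum_I\xi(I)^2 .
\]
Here $I$ runs over the four intervals of length $n$ adjacent to the two cut points.
\item We have $\bias\le\prod_{j\ \mathrm{open}}\tanh(|\delta_j|/2)+Ck^2\mathcal E$. If $r\ge\ell N^\eps$, then $\mathcal E$ is negligible. If $\ell=\infty$ and $r\ge\sqrt N$, one can take $\mathcal E=N^{1+\eps}r^{-2}+ND^2r^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A site can be opened by splitting at most two tiles, and this does not affect the other sites. By finite energy, each site is open with probability at least $c$, given the status of the others.

(2) Since $J_\ell(a)=\sum_{t>a}(t-a)J_\ell''(t)$, there is a constant $C_\ell$ such that
\begin{equation}\label{boxes}
Q_\ell=C_\ell\sum_n(s_n-\bar s)^2-\sum_{t\ge2}J_\ell''(t)\sum_{|I|=t}\xi(I)^2,
\end{equation}
where $n$ and the left endpoint of $I$ run over one period. The first sum is invariant under switches, and so are the terms whose interval does not cross a cut. By \eqref{J}, the other intervals of length greater than $\min(\ell,N)$ contribute $O(1)$. Each remaining interval, before or after the switch, consists of two pieces $I_1,I_2$ adjacent to cut points. It contributes at most $C(|I_1|+|I_2|)^{-4}(\xi(I_1)^2+\xi(I_2)^2)$. Sum over the lengths, and use Proposition \ref{effective}(3) for $R_\ell$.

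(3) We claim that on the orbit the mixed differences of $\log w$ in two distinct switches are $O(\mathcal E)$. They are negligible for a function of range $o(r)$, which settles the first case by Proposition \ref{effective}(2).

In the second case, replace $R_\infty$ by $R_{\ell'}$ with $\ell'=rN^{-\eps/3}$. This has range $o(r)$, and the error is $O(N^{1+\eps}r^{-2})$. In \eqref{boxes} only lengths $t>r$ contribute to a mixed difference. Anywhere on the orbit, an interval of such a length consists of at most $Ct/r$ subintervals of the original strings. The total is at most $CN\sum_{t>r}t^{-4}(Dt/r)^2\le CND^2r^{-3}$, and the claim follows.

Consequently $\log w(\mathsf T_A\omega)=\log w(\omega)+\sum_{j\in A}\delta_j+O(k^2\mathcal E)$. Without the error term, the bias is exactly the stated product.
\end{proof}

We first use the switches with a bounded number of sites.

\begin{proposition}[Concentration]\label{conc}
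The function $\L$ is differentiable. Under $\P_\ell$, for $|I|\le\min(\ell,N)$,
\[
M(I)-|I|\,\nabla\L(z)\prec|I|^{1/2}.
\]
\end{proposition}

\begin{proof}
Take $\ell=\infty$, $N'=N$, a fixed $k$ and $r=\lfloor N/(k+1)\rfloor$. By Lemma \ref{variance} and Dini's theorem, the difference quotients of $\L$ along $\gamma$ converge locally uniformly. With $\bar s=1-\beta/2-\partial_\gamma\L(z)$, formulas \eqref{sM} and \eqref{mgf} then show that $D/N\to0$ in probability. So $\mathcal E\to0$ in probability.

Next, use Lemma \ref{switch}(2) separately on $\mathcal S_+$ and $\mathcal S_-$, with $\bar s$ equal to the respective mean of $s_0$. By \eqref{V} with $\nu=\P_\infty$, we get $\mathbf E\sum_{j\text{ open}}|\delta_j|\le Ck$. Hence, with probability at least $1-e^{-ck}-C/a$, there are at least $ck$ open sites with $|\delta_j|\le a$. Letting $N$, $k$ and $a$ tend to infinity in this order gives $\mathbf E\bias\to0$.

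Taking for $G$ the sign of $\omega$, we conclude that $e_N:=\log\Xi_{2N}-2\log\Xi_N$ tends to $0$ locally uniformly. Since
\begin{equation}\label{telescope}
N\L-\log\Xi_N=\sum_{j\ge0}2^{-j-1}e_{2^jN},
\end{equation}
we have $\log\Xi_N=N\L+o(1)$ locally uniformly.

For a unit vector $e$ put $\zeta(t)=\L(z+te)+\L(z-te)-2\L(z)$. This is nondecreasing and at most $Ct$ for $t\ge0$. Fix $a\in(0,1)$. If $\zeta(t)>0$, take $N=\lfloor1/\zeta(t)\rfloor$, and let $X$ be the difference of two independent copies of $e\cdot M$. As $t\to0$, uniformly in $t'\in[0,t]$,
\[
\log\E\cosh(t'X)=N\zeta(t')+o(1).
\]
The inequality $\cosh(ax)-1\le a^2(\cosh x-1)$ gives $N\zeta(at)\le2a^2$ for $t\le t_0(a)$. Hence $\zeta(at)\le4a^2\zeta(t)$, and this is also true when $\zeta(t)=0$. As $a$ is arbitrary, $\zeta(t)\le Ct^{2-\eps}$.

By convexity, $\L$ is differentiable and $\L(z+\lambda)-\L(z)-\lambda\cdot\nabla\L(z)\le C|\lambda|^{2-\eps}$. Now apply \eqref{mgf} with $|\lambda|=|I|^{-1/2}$.
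\end{proof}

This allows a second use of the switches, with a growing number of sites.

\begin{proposition}\label{mix}
\begin{enumerate}
\item We have $e_N\prec1/N$. For $N'\in\{N,N+1\}$, up to a negligible additive error,
\begin{equation}\label{convolution}
\mu_{N+N'}(M)=(\mu_N*\mu_{N'})(M)\big(1+O_\prec(1/N)\big).
\end{equation}
\item Let $G,G'$ be bounded by $1$ and depend on the letters in two arcs of $\R/N\Z$ at distance at least $\ell N^\eps$. Then their covariance under $\P_\ell$ is negligible.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\bar s=1-\beta/2-\partial_\gamma\L(z)$ and fix $\eta>0$. By Proposition \ref{conc} and Lemma \ref{switch}(2), outside an event of negligible probability,
\[
|\delta_j|\le C+C\sum_{n\ge1}n^{-3}\min(n^2,N^\eta n)\le C+C\eta\log N
\]
for all open sites, with $C$ independent of $\eta$. Suppose that $k$ is a positive power of $N$. Taking $\eta$ small, we see that the product in Lemma \ref{switch}(3) is negligible outside an event of negligible probability.

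(1) Take $\ell=\infty$, $k=\lfloor N^\eps\rfloor$ and $r=\lfloor N/(k+1)\rfloor$. Since $D\prec\sqrt N$, we have $\bias\le N^{-1+7\eps}$ outside an event of negligible probability. Apply this to the sign of $\omega$, and then to the sign multiplied by the indicator of a given value of $M$.

(2) Take $N'=N$, and translate so that $[0,N]$ consists of a gap, the first arc, a second gap and the second arc, in this order. Each gap contains $\lfloor N^{\eps/3}\rfloor$ sites with spacing $r\ge\ell N^{\eps/2}$. The function
\[
\Psi=\big(G(\omega^1)-G(\omega^2)\big)\big(G'(\omega^1)-G'(\omega^2)\big)
\]
changes sign under the switches in the second gap. The sign of $\omega$, and its product with $\Psi$, change sign under those in the first gap. These three functions therefore have negligible expectations. So $\mathbf E[\Psi\,|\,\mathcal S_+]=2\,\Cov(G,G')$ is negligible.
\end{proof}

\section{The limiting results}\label{sec:limit}

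\subsection{The cumulants and the pressure}
Let $1\le\ell\le\ell_N$. We now let $\P_\ell$ denote the joint law of the tiling and the positions, with density proportional to $e^{-\beta H_\ell+z\cdot M}$.

A \emph{test function} at scale $\ell$ with centre $y$ is a function $f(x)=\phi((x-y)/\ell)$, with $\phi$ in a bounded subset of the Schwartz space. The estimates below are uniform over the centres and over each such subset. We use two types of observables,
\[
\sY=\frac1\ell\int_\R fh,\qquad\sS=\frac1\ell\sum_{i\in\Z:\,q_i=q}f(x_i)\qquad(q\in\mathcal C).
\]
Let $\kappa_{m,n}$ stand for any joint cumulant under $\P_\ell$ of $m$ observables of type $\sY$ and $n$ of type $\sS$.

By Proposition \ref{rigid}, both types are $O_\prec(1)$, and replacing $x_i$ by $c_i$ changes $\sS$ by $O_\prec(1/\ell)$. Proposition \ref{conc} and summation by parts then give $\sS-\E_\ell\sS\prec\ell^{-1/2}$. Consequently,
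\begin{equation}\label{apriori}
\kappa_{m,n}\prec1,\qquad\text{and}\qquad\kappa_{m,n}\prec\ell^{-n/2}\ \text{ if }m+n\ge2 .
\end{equation}

\begin{lemma}\label{cluster}
If two of the centres are at distance more than $\ell N^\eps$ in $\R/N\Z$, then $\kappa_{m,n}$ is negligible.
\end{lemma}

\begin{proof}
Put $\eta=\eps/((m+n)^2+1)$. By the pigeonhole principle there is $b=\ell N^{j\eta}$, with $1\le j\le(m+n)^2$, such that no distance between centres lies in $(b/4,bN^\eta/4]$. The centres then form at least two clusters of diameter at most $b/4$, at mutual distances greater than $bN^\eta/4$.

Up to negligible errors, we may cut off each test function at distance $b/4$ from its centre and condition on $\max|u_i|\le N^{\eta/4}$. Consider a product of some of the observables, and apply Lemma \ref{local} around each cluster in turn. Up to a negligible error, its expectation given $\sigma$ is a product over the clusters of polynomially bounded functions of the tiles within distance $5b$. By Proposition \ref{mix}(2), all mixed moments factorize between one cluster and the others, up to negligible errors. The moment--cumulant formula finishes the proof.
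\end{proof}

\begin{proposition}\label{cumulants}
Every joint cumulant of the coordinates of $M$ under $\mu_N$ is $O_\prec(N)$.
\end{proposition}

\begin{proof}
Put $\tau(m,n)=m+n-1$ for $n\ge1$, and $\tau(m,0)=\max(m-2,0)$. We prove, for $a=0,\frac12,1,\dots$, that
\begin{equation}\label{Pa}
\kappa_{m,n}\prec\ell^{-\tau(m,n)}+\ell^{-a}\qquad\text{for all }m+n\ge1\text{ and }1\le\ell\le\ell_N .
\end{equation}
For $a=0$ this is \eqref{apriori}. Assume it for $a$. We prove it for $a+\frac12$ by downward induction on $n$. For $n\ge2a+2$ it follows from \eqref{apriori}. So fix $n$, and assume that it holds for $n+1$ and all $m$.

\emph{The case $m\ge1$.} Let $f$ be the test function of one observable $\sY$. Then $v=\ell^{-1}\Omega_\ell^{-1}f$ is also a test function at scale $\ell$. After centring and rescaling by $\ell$, the kernel $\ell^3B_v$ lies in a bounded subset of the Schwartz space of $\R^2$. By expansion in Hermite functions, it is an absolutely summable combination of tensor products of test functions. Thus \eqref{loopeq} writes $\sY$ as the sum of $\mathcal A_v/\beta$, of observables of type $\sS$, and of a summable combination of products $\ell^{-1}\sY'\sY''$.

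In terms of cumulants, Lemma \ref{loop} reads
\[
\kappa(\mathcal A_v,X_1,\dots,X_j)=-\sum_i\kappa(X_1,\dots,D_vX_i,\dots,X_j).
\]
Up to a factor $1+\ell/N\prec1$ from the periodization, $D_v\sS$ is $\ell^{-1}$ times an observable of type $\sS$. Likewise, $D_v\sY$ is a bounded constant plus $\ell^{-1}$ times an observable of type $\sY$. The constant matters only for $(m,n)=(2,0)$, where $\tau=0$. We also use the product rule
\begin{equation}\label{product}
\kappa(\sY'\sY'',X_1,\dots,X_j)=\kappa(\sY',\sY'',X_1,\dots,X_j)+\sum_{A\subset\{1,\dots,j\}}\kappa(\sY',X_A)\,\kappa(\sY'',X_{A^c}).
\end{equation}
Apart from that constant, $\kappa_{m,n}$ is therefore a combination of terms
\[
\kappa_{m-1,n+1},\qquad\ell^{-1}\kappa_{m-1,n},\qquad\ell^{-1}\kappa_{m+1,n},\qquad\ell^{-1}\kappa_{m_1+1,n_1}\kappa_{m_2+1,n_2},
\]
where $m_1+m_2=m-1$, $n_1+n_2=n$ and $\kappa_{0,0}=0$.

The first term is covered by the downward induction, since $\tau(m-1,n+1)\ge\tau(m,n)$. By \eqref{Pa}, the other three are $O_\prec(\ell^{-\tau(m,n)}+\ell^{-a-1})$. For the last one, note that $\tau(m_i+1,n_i)\ge m_i+n_i-\mathbf 1_{n_i=0}$.

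\emph{The case $m=0$.} Keep the observables $X_j=\ell\,\sS_j$ fixed, and vary the screening length $\lambda\in[1,\ell]$ of the measure. By \eqref{flow},
\begin{equation}\label{cumflow}
\lambda\,\partial_\lambda\kappa(X_1,\dots,X_n)=\frac\beta2\int_0^N\frac{dy}\lambda\,\kappa(X_1,\dots,X_n,Y_y^2),
\end{equation}
where $Y_y$ is of type $\sY$ at scale $\lambda$. If $y_j$ is the centre of $\sS_j$, a continuous partition of unity gives
\[
X_j=\lambda\int_\R\frac{dy'}\lambda\,\Big(1+\frac{|y'-y_j|}\ell\Big)^{-2}\sS_{j,y'},
\]
with $\sS_{j,y'}$ of type $\sS$ at scale $\lambda$ and centre $y'$.

By \eqref{product}, we need to bound $\kappa_{2,n}$ and $\kappa_{1,n_1}\kappa_{1,n_2}$ at scale $\lambda$, where $n_1+n_2=n$. All of these are $O_\prec(\lambda^{-n}+\lambda^{-a-1/2})$. For $\kappa_{2,n}$ and $\kappa_{1,n}\kappa_{1,0}$, this is the case $m\ge1$ just proved. If $n_1,n_2\ge1$, it follows from \eqref{Pa}, because each factor is also $O_\prec(\lambda^{-1/2})$ by \eqref{apriori}.

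By Lemma \ref{cluster}, the integrations over the centres cost only a factor $O_\prec(\ell/\lambda)$. So \eqref{cumflow} is
\[
\prec\ell\,\lambda^{n-1}\big(\lambda^{-n}+\lambda^{-a-1/2}\big)\le2\ell+\ell^{\,n-a-1/2}.
\]
At $\lambda=1$, Lemma \ref{cluster} and \eqref{apriori} give $\kappa(X_1,\dots,X_n)\prec\ell$. Integrating in $d\lambda/\lambda$ and dividing by $\ell^n$ completes the induction.

In particular $\kappa_{0,n}\prec\ell^{1-n}$. Take $\ell=\ell_N$, and choose $\phi$ with $\int\phi=1$ and $\hat\phi$ supported in $[-1,1]$. By Poisson summation, the corresponding observable $\sS$ equals $M_q/N$. This proves the proposition under $\P_{\ell_N}$, and \eqref{top} transfers it to $\P_\infty$.
\end{proof}

\begin{theorem}[Smoothness of the pressure]\label{smooth}
Let $\beta>0$, and let $\mathcal C$ be a finite set of positive integers containing $1$ and $d\geq1$ further elements. Then $\L\in C^\infty(\R^d)$, its Hessian is everywhere positive definite, and $\nabla\L$ is a diffeomorphism from $\R^d$ onto $\Sigma$. For every multi-index $\alpha$, including $\alpha=0$, and every $\eps>0$,
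\begin{equation}\label{main}
\partial^\alpha\log\Xi_N(z)=N\partial^\alpha\L(z)+O(N^{-1+\eps}),
\end{equation}
locally uniformly in $z\in\R^d$.
\end{theorem}

\begin{proof}
On every ball, $e_N\prec1/N$ by Proposition \ref{mix}, and all derivatives of $e_N$ are $O_\prec(N)$ by Proposition \ref{cumulants}. Taking $n$ large in \eqref{interp} gives $\|e_N\|_{C^j}\prec1/N$ for every $j$. So the series \eqref{telescope} converges in every $C^j$. This proves the smoothness of $\L$ and \eqref{main}.

Let $\varphi_N$ be the characteristic function of $\mu_N$, and let $q\in\mathcal C\setminus\{1\}$. By finite energy, $[0,q]$ consists of unit tiles with probability at least $c$, and merging them changes the weight by a bounded factor. Hence $\mu_N\ge c(\nu+\nu')$, where $\nu$ is a probability measure and $\nu'$ is its translate by one in the coordinate $q$. It follows that, for $N\ge\bar q$,
\begin{equation}\label{aperiodic}
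|\varphi_N(t)|\le1-c|t|^2,\qquad t\in[-\pi,\pi]^d .
\end{equation}
Suppose that the Hessian of $\L$ vanishes on a unit vector $e$. Then \eqref{main} gives $\Var(e\cdot M)\to0$, so $|\varphi_N(e)|\to1$. This contradicts \eqref{aperiodic}.

Thus $\nabla\L$ is a diffeomorphism onto an open subset of $\overline\Sigma$. By Lemma \ref{pressure}, $\L(z)-z\cdot m$ is coercive for $m\in\Sigma$, so the image is $\Sigma$.
\end{proof}

\subsection{The local limit theorem}
Let $\L^*$ be the Legendre transform of $\L$, which is smooth on $\Sigma$. Let $\mathsf g_z$ be the centred Gaussian density with covariance $\nabla^2\L(z)$.

\begin{theorem}[Local limit theorem]\label{llt}
Under the assumptions of Theorem \ref{smooth}, for every $\eps>0$,
\begin{equation}\label{edgeworth}
N^{d/2}\mu_N(M)=\mathsf g_z(x)-\frac1{6\sqrt N}\sum_{i,j,k}\partial_{ijk}\L(z)\,\partial_{ijk}\mathsf g_z(x)+O(N^{-1+\eps}),
\end{equation}
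where $x=(M-N\nabla\L(z))/\sqrt N$. The error is uniform in $M\in\Z^d$ and locally uniform in $z$. Uniformly for $m=M/N$ in a compact subset of $\Sigma$,
\begin{equation}\label{canonical}
W_N(M)=\frac{\sqrt{\det\nabla^2\L^*(m)}}{(2\pi N)^{d/2}}\,e^{-N\L^*(m)}\big(1+O(N^{-1+\eps})\big).
\end{equation}
\end{theorem}

\begin{proof}
We first show that, for large $n$,
\begin{equation}\label{decay}
|\varphi_n(t)|\le1-c\min(1,n|t|^2),\qquad t\in[-\pi,\pi]^d .
\end{equation}
By Theorem \ref{smooth}, under $\mu_n$ all moments of $(M-\E M)/\sqrt n$ are bounded, and its covariance is uniformly positive definite. Taylor's formula gives \eqref{decay} for $n|t|^2\le c_0$. In particular, $|\varphi_n(t)|\le1-c_1$ when $c_0/3\le n|t|^2\le c_0$. By \eqref{convolution},
\[
|\varphi_n|\le|\varphi_{\lfloor n/2\rfloor}|\,|\varphi_{\lceil n/2\rceil}|+Cn^{-1/2}.
\]
If $|t|\le t_0$, with $t_0$ small, the bound $1-c_1$ therefore extends by induction to all $n>c_0/|t|^2$. For $|t|\ge t_0$ we use \eqref{aperiodic}.

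Let $\eta>0$ be small, and let $k$ be a power of $2$ of order $N^\eta$. Iterating \eqref{convolution} gives, up to a negligible error,
\[
\mu_N=(\mu_{n_1}*\dots*\mu_{n_k})\big(1+O(N^{-1+3\eta})\big),\qquad\sum_jn_j=N,\quad|n_j-N/k|\le1 .
\]
By \eqref{decay}, $\prod_j\varphi_{n_j}(t)$ is negligible for $|t|\ge N^{-1/2+\eta/4}$. For smaller $t$ we have $|t|\sqrt{n_j}\le CN^{-\eta/4}$. The Taylor expansion of $\log\varphi_{n_j}$ to a sufficiently high fixed order then has remainder $O(N^{-2})$. Inserting \eqref{main}, we find
\[
\sum_j\log\varphi_{n_j}(t)=\mathrm iN\,t\cdot\nabla\L-\frac N2\nabla^2\L[t,t]-\frac{\mathrm iN}6\nabla^3\L[t,t,t]+O(N^{-1+3\eta}).
\]
Expanding the exponential of the cubic term to first order and inverting the Fourier transform proves \eqref{edgeworth}.

For \eqref{canonical}, choose $z$ with $\nabla\L(z)=m$. Then $x=0$, where the third derivatives of $\mathsf g_z$ vanish. It remains to write $W_N(M)=e^{-z\cdot M}\,\Xi_N(z)\,\mu_N(M)$ and to use \eqref{main} with $\alpha=0$.
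\end{proof}

\subsection{The two-charge ensemble}
Let $\mathcal C=\{1,2\}$, and let $U_N=N-2M_2$ be the number of unit charges. Give them the fugacity $X=\rho N^{(1+\beta)/2}$, with $\rho>0$. This corresponds to $e^{-z}=\rho^2(2\pi)^{1+\beta}$. Put
\[
\mathsf m=1-2\L'(z)\in(0,1),\qquad\varsigma^2=4\L''(z)>0,\qquad\varkappa=-8\L'''(z),
\]
and $\overline U_N=U_N-N\mathsf m$. Let $\mathcal N$ be a standard Gaussian variable.

\begin{corollary}\label{two}
For every $\beta>0$ and $\rho>0$, the following hold.
\begin{enumerate}
\item $U_N/N$ satisfies the LDP at speed $N$, with a rate function $I$ that is smooth and strictly convex on $(0,1)$.
\item $\sup_y\big|\P[\overline U_N\le y\varsigma\sqrt N]-\P[\mathcal N\le y]\big|\le CN^{-1/2}$.
\item For $0\le y=o(N^{1/4})$,
\[
\P\big[\overline U_N\ge y\varsigma\sqrt N\big]=\P[\mathcal N\ge y]\,\exp\Big(\frac{\varkappa y^3}{6\varsigma^3\sqrt N}\Big)(1+o(1)).
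\]
\item Locally uniformly in real $t$, $\ \E\big[e^{t\overline U_N/N^{1/3}}\big]e^{-\varsigma^2N^{1/3}t^2/2}\to e^{\varkappa t^3/6}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{smooth}, $\log\E e^{tU_N}=N(t+\L(z-2t)-\L(z))+o(1)$ locally uniformly in real $t$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ10} gives (1), and Taylor's formula gives (4). For (2), sum \eqref{edgeworth} over $|x|\le N^\eps$; the remaining mass is negligible by Proposition \ref{conc}.

For (3), formulas \eqref{canonical} and \eqref{main} give
\[
\P[U_N=j]=2\sqrt{\frac{I''(j/N)}{2\pi N}}\,e^{-NI(j/N)}(1+o(1)),
\]
uniformly for $j\equiv N\pmod 2$ with $j/N$ in a fixed small neighbourhood of $\mathsf m$. The mass outside that neighbourhood is exponentially small. At $j=N\mathsf m+w\varsigma\sqrt N$ we have
\[
NI(j/N)=\frac{w^2}2-\frac{\varkappa w^3}{6\varsigma^3\sqrt N}+O\Big(\frac{w^4}N\Big).
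\]
Summing over $w\ge y$, and using the strict convexity of $I$ for the tail of the sum, proves (3).
\end{proof}

\end{document}
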